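# When Can Endogenous Sampling Beat Every Exogenous Design? A Stein Phenomenon for Probability Weighted Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surveys often select units on the basis of the outcome, and the probability weighted local constant estimator corrects for this selection. In the simulations of Clair (2016), the estimator does best under simple random sampling and worst under endogenous stratification. This paper asks whether an endogenous design, fixed in advance, can instead beat the best exogenous design for every regression function. Units are selected independently, with probabilities bounded away from zero. Designs are compared by the leading term of the mean integrated squared error at equal sample size. The errors are additive and independent of the regressors, with a known bounded density and finite variance. They also satisfy a covariance condition that is automatic for scalar, spherical and normal errors. There are three results. First, a dominating design exists if and only if $\int_{|\xi|\le1}|1-\hat Q(\xi)|^{-2}d\xi<\infty$, where $\hat Q$ is the characteristic function of the error law biased by squared length. For normal errors this means five or more outcomes. For one outcome with Student $t_\nu$ errors it means $2<\nu<5/2$. Second, for constant regression functions the criterion is transience of a random walk, which for normal errors means three or more outcomes. Third, rescaling the best exogenous design within finitely many fixed strata never dominates it over all regression functions.

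**Keywords:** Nonparametric regression, endogenous sampling, admissibility, random walks.

## 1 Introduction

A sampling design is exogenous when inclusion probabilities depend only on the regressors, and endogenous when they also depend on the outcome. Weighting by inverse inclusion probabilities gives consistent regression estimates in both cases. The choice between the two kinds of design then becomes a question of variance.

Harms and Duchesne (2010) studied probability weighted kernel regression under combined model and design inference. Sánchez-Borrego et al. (2014) introduced a weighted local constant estimator for mixed data. Clair (2016) examined that estimator under simple random sampling (SRS), exogenous stratification, and a stratification that oversamples both tails of the outcome. SRS gave the smallest errors and the endogenous design the largest.

That ranking is not obviously inevitable. A weighted estimator benefits from oversampling units with large errors, and outcomes carry information about errors. The difficulty is that the designer does not know the regression function. This suggests the question studied here: *is there a single endogenous design that beats the best exogenous design whatever the regression function may be?*

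Earlier work on design answers other questions. The best exogenous allocation goes back to Neyman (1934). Müller (1984) derived it for kernel regression, and Chiba and Morikawa (2026) derive it for general scalar semiparametric targets. Optimal outcome-dependent designs for weighted estimators were obtained by Reilly and Pepe (1995) and Chen and Lumley (2022), and in a nonparametric setting by Vayness and Sangnier (2026). Those designs depend on the unknown target, so they need a pilot estimate or a guess. Imbens, Qin and Wager (2025) showed that completely randomized trials can be dominated in best-arm identification, using designs that adapt to incoming data. The designs considered here use no pilot and do not adapt. To my knowledge, it has not been determined when such a design can dominate.

The answer resembles Stein's (1956) theorem for estimators. Brown (1971) and Eaton (1992) tied admissibility of estimators to recurrence of Markov processes. I show that recurrence also decides admissibility of the Neyman design when the regression function is constant. For an unknown curve, the deciding property is how often two independent random walks meet. With normal errors the critical number of outcomes is five. The same number arises in Johnstone's (1988) problem of estimating a loss, and for spherical normal errors the differential inequality is the same as his. With skewed errors the critical number can be four, and with heavy tails one outcome can suffice.

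For general errors, the problem reduces to a nonlocal inequality of Lane–Emden type. Such inequalities have been studied by duality (Baras & Pierre 1985) and by testing against Green potentials (Kalton & Verbitsky 1999; Grigor'yan, Sun & Verbitsky 2020; Gu et al. 2026). I use both ideas. The operator that arises here is a difference of two averaging operators and need not satisfy a maximum principle, so a main step is to factor a random walk out of it.

Section 2 describes the designs and their risk. Section 3 treats constant regression functions. Section 4 gives the main theorem and examples, and Section 5 concludes. Proofs are in Appendix A.

## 2 Sampling methods

### 2.1 Population and designs

Population units are i.i.d. and satisfy

$$y=g(x)+u,\qquad y\in\mathbb R^p. \tag{2.1}$$

The survey thus records $p$ outcomes, which share one set of weights. Clair (2016) has $p=1$. The regressor $x=(x^c,x^d)$ lies in $\mathcal X=[0,1]^q\times\mathcal D$, where $q\ge1$ and $\mathcal D$ is finite. Integrals over $\mathcal X$ include a sum over $\mathcal D$. The unknown $g$ belongs to the class $\mathcal G$ of functions that are twice continuously differentiable in $x^c$.

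**Assumption 2.1.** *The density $f$ of $x$ and the loss weight $M$ are continuous and positive on $\mathcal X$. The error $u$ is independent of $x$. Its law $P$ has a bounded density, mean zero, and $\sigma^2=E|u|^2<\infty$.*

A *design* is a measurable function $\pi:\mathcal X\times\mathbb R^p\to(0,1]$ that is bounded away from zero. It may depend on $f$, $M$ and $P$, but not on $g$. It is *exogenous* if it does not depend on $y$. Units are included independently with probabilities $\pi_i=\pi(x_i,y_i)$.

Risks are computed over both the model and the design, conditionally on the sample size $n$. The sample then consists of $n$ i.i.d. draws whose law has density $\pi/\bar\pi$ relative to the population law, where $\bar\pi=E\pi(x,y)$.

### 2.2 The weighted local constant estimator

The estimator is

$$\hat g(x)=\frac{\sum_{i=1}^n\pi_i^{-1}y_iK_{h,ix}}{\sum_{i=1}^n\pi_i^{-1}K_{h,ix}},\qquad K_{h,ix}=\prod_{j=1}^q\frac1{h_j}k\Big(\frac{x^c_{ij}-x^c_j}{h_j}\Big)\prod_j\lambda_j^{\mathbf 1(x^d_{ij}\ne x^d_j)},$$

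with $0/0=0$. Write $H=h_1\cdots h_q$ and $\kappa=\int k^2$.

**Assumption 2.2.** *The kernel $k$ is a bounded symmetric density with compact support. The bandwidths are nonrandom, $h_j\to0$, $\lambda_j\to0$, and $nH/\log n\to\infty$.*

Let $g_h(x)=E[y_1K_{h,1x}]/E[K_{h,1x}]$, with expectations taken in the population. This function does not depend on the design.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for every design $\pi$ and every $g\in\mathcal G$,*

$$E\int|\hat g-g|^2M\,dx=\Big\{\int|g_h-g|^2M\,dx+\frac{\kappa^qV(\pi,g)}{nH}\Big\}\{1+o(1)\},$$

*where, with population expectations,*

$$V(\pi,g)=E[\pi(x,y)]\;E\Big[\frac{M(x)|u|^2}{f(x)^2\pi(x,y)}\Big]. \tag{2.2}$$

This is the familiar variance of an inverse probability weighted estimator. It differs from the formula in Clair (2016), which takes the weights outside the model expectation. For an endogenous design they must stay inside, because they are correlated with $|u|^2$.

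Since the bias term is common to all designs, I compare designs through $V$.

**Definition 2.1.** *A design $\pi$ dominates $\pi'$ on a class of regression functions if $V(\pi,g)\le V(\pi',g)$ throughout the class, with strict inequality for some $g$. A design is admissible on the class if no design dominates it.*

### 2.3 The Neyman design

By the Cauchy–Schwarz inequality, every exogenous design has $V\ge V_0=\sigma^2(\int\sqrt M\,dx)^2$. Equality holds for the *Neyman design*

$$\pi_0(x)\propto\sqrt{M(x)}/f(x).$$

This is SRS when $M\propto f^2$, for example with uniform regressors and unweighted loss.

Define the *square-biased error law*

$$Q(du)=\sigma^{-2}|u|^2P(du).$$

For a finite signed measure $\Lambda$, put $T_\Lambda z(t)=\int z(t+u)\Lambda(du)$ and $\hat\Lambda(\xi)=\int e^{i\xi'u}\Lambda(du)$. I abbreviate $T_P$ to $P$, and likewise for other probability laws.

Every design can be written as $\pi(x,y)\propto\pi_0(x)s_x(y)$ with $s$ bounded above and away from zero. Conversely, every such $s$ gives a design. Let $\mu$ be the probability measure proportional to $\sqrt M\,dx$. Then (2.2) gives the design effect

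$$D(g):=\frac{V(\pi,g)}{V_0}=\int (Ps_x)(g(x))\,\mu(dx)\int \big(Q\tfrac1{s_x}\big)(g(x))\,\mu(dx). \tag{2.3}$$

## 3 Constant regression functions

It helps to begin with the parametric case $g\equiv t$, where $t\in\mathbb R^p$ is unknown. One further condition is used from here on.

**Assumption 3.1.** *For every unit vector $\theta$, $E[(|u|^2-\sigma^2)(\theta'u)^2]>0$. The value $+\infty$ is allowed.*

For spherical errors this expectation is $\operatorname{var}(|u|^2)/p$. For errors with independent coordinates it is $\sum_j\theta_j^2\operatorname{var}(u_j^2)$. Both are positive because $u$ has a density. The condition is invariant under rotations, so it holds for every nonsingular normal law. It is automatic when $p=1$.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, the following are equivalent.*

*(i) The Neyman design is inadmissible on the constant functions.*

*(ii) The random walk with step law $Q$ is transient.*

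*(iii) Some design $\pi\propto\pi_0(x)s(y)$ has $D(g)<1$ for every constant $g$.*

**Example 3.1.** Suppose also that $E|u|^4<\infty$, and put $b=E[|u|^2u]$. Then $Q$ has finite variance and mean $b/\sigma^2$. If $b=0$, the Neyman design is inadmissible on the constants exactly when $p\ge3$. If $b\ne0$, it is inadmissible on the constants for every $p$.

## 4 Nonparametric regression functions

When $g$ varies, selection on $y$ also moves observations between regions of $\mathcal X$. This disturbs the Neyman allocation and makes domination harder.

To see the trade-off, let $s=1/(1+v)$ depend only on $y$. Since $s=1-v+sv^2$,

$$Ps+Q\tfrac1s-2=(Q-P)v+P(sv^2). \tag{4.1}$$

The first term on the right is the possible gain from oversampling large errors. The second is the cost of unequal weights. Applying the inequality of arithmetic and geometric means to (2.3) gives

$$(Q-P)v+P(sv^2)<0\text{ on }\mathbb R^p\quad\Longrightarrow\quad D(g)<1\text{ for all }g\in\mathcal G. \tag{4.2}$$

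**Example 4.1 (Normal errors).** Let $u\sim N(0,\tau^2I_p)$ with $p\ge5$. Integration by parts gives $(Q-P)v=(\tau^2/p)P\Delta v$, where $\Delta$ is the Laplacian. For $v(y)=a/(a_0+|y|^2)$ with $a,a_0>0$,

$$\Delta v=-\frac{v^2}{a}\Big\{2(p-4)+\frac{8a_0}{a_0+|y|^2}\Big\}.$$

Since $s\le1$, (4.2) shows that the design

$$\pi(x,y)\propto\pi_0(x)\,\frac{a_0+|y|^2}{a_0+a+|y|^2},\qquad 0<a\le\frac{2(p-4)\tau^2}{p},$$

strictly beats every exogenous design at every $g$. It oversamples the tails of the outcome, and it requires only a lower bound on $\tau^2$.

### 4.1 An exact criterion

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1, the following are equivalent.*

*(i) The Neyman design is inadmissible on $\mathcal G$.*

*(ii) The square-biased error law satisfies*

$$\int_{|\xi|\le1}\frac{d\xi}{|1-\hat Q(\xi)|^2}<\infty. \tag{4.3}$$

*(iii) Some design $\pi\propto\pi_0(x)s(y)$, with $s$ Lipschitz and $4/5\le s\le4/3$, has $D(g)<1$ for every $g\in\mathcal G$.*

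When (4.3) fails, the Neyman design is therefore admissible even against designs that depend jointly on $x$ and $y$.

Condition (4.3) has a probabilistic meaning. Let $X$ and $X'$ be independent random walks with step law $Q$, and let $B$ be the closed unit ball. By Plancherel's theorem, (4.3) is equivalent to

$$\sum_{j,l\ge0}E\operatorname{vol}\{(X_j+B)\cap(X'_l+B)\}<\infty.$$

So for constants admissibility depends on the returns of one walk, and for curves it depends on the meetings of two.

**Corollary 4.1.** *Under Assumptions 2.1 and 3.1, the following hold on $\mathcal G$.*

*(a) If $p\ge5$, every exogenous design is inadmissible.*

*(b) Suppose $E|u|^4<\infty$, and put $b=E[|u|^2u]$. If $b=0$, the Neyman design is inadmissible exactly when $p\ge5$. If $b\ne0$, it is inadmissible exactly when $p\ge4$.*

*(c) For spherical Student $t_\nu$ errors with $\nu>2$, the Neyman design is inadmissible exactly when $p\ge5$, or $p=4$ and $\nu\le4$, or $p\le3$ and $\nu<2+p/2$.*

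*(d) If $p=1$ and $E|u|^{5/2}<\infty$, the Neyman design is admissible.*

With one normal outcome, then, an endogenous design that beats the Neyman design at some regression function must lose to it at another.

### 4.2 Stratification

Example 4.1 uses a continuum of sampling rates. Infinitely many rates are always needed.

**Theorem 4.2.** *Under Assumptions 2.1 and 3.1, if $\pi/\pi_0$ takes finitely many values, then $\pi$ does not dominate $\pi_0$ on $\mathcal G$.*

In particular, when SRS is the Neyman design, no design with finitely many fixed strata dominates it, whatever the number of outcomes.

## 5 Conclusion

For the probability weighted local constant estimator, and under Assumptions 2.1 and 3.1, one integral decides whether selection on the outcome can improve on exogenous sampling at every regression function. With normal errors it cannot for four or fewer outcomes, and it can for five or more. Skewness and heavy tails can lower the threshold.

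The improvement need not be large. The Cauchy–Schwarz inequality in (2.3) gives $D(g)\ge(E|u|)^2/\sigma^2$, which is about $0.905$ for five independent standard normal errors. The results concern integrated error for this estimator under a given error law. They do not cover clustering, pilot samples, or strata defined by population quantiles, such as those simulated by Clair (2016).

## A Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. The symbol $\asymp$ means that a ratio is bounded above and away from zero. Densities are identified with their measures, and $\|\Lambda\|$ is the total variation norm.

### A.1 Proof of Theorem 2.1

Let $f_h(x)=E[K_{h,1x}]$ in the population, and put

$$\hat f(x)=\frac1n\sum_i\frac{\bar\pi}{\pi_i}K_{h,ix},\qquad Z(x)=\frac1n\sum_i\frac{\bar\pi}{\pi_i}K_{h,ix}\{y_i-g_h(x)\}.$$

Then $E\hat f=f_h$ and $EZ=0$, and $\hat g-g_h=Z/\hat f$ when $\hat f>0$. For large $n$ we have $c\le f_h\le C$. Also $f_h\to f$ at interior points and $g_h\to g$ uniformly.

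With a population expectation on the right,

$$nH\,E|Z(x)|^2=\bar\pi H\,E\big[K_{h,1x}^2|y_1-g_h(x)|^2/\pi(x_1,y_1)\big].$$

Units with $x_1^d\ne x^d$ contribute $O(\max_j\lambda_j^2)$. For the other units in the kernel window, $g(x_1)-g_h(x)\to0$ uniformly. Within a discrete cell, $HK^2_{h,1x}/\kappa^q$ is an approximate identity. Hence $nH\,E|Z|^2$ is bounded and converges in $L^1(\mathcal X)$ to $\bar\pi\kappa^qf(x)E[|u|^2/\pi(x,g(x)+u)]$. It follows that

$$E\int\Big|g_h-g+\frac Z{f_h}\Big|^2M\,dx=\int|g_h-g|^2M\,dx+\frac{\kappa^qV(\pi,g)+o(1)}{nH}. \tag{A.1}$$

It remains to bound $R=\hat g-g_h-Z/f_h$. Fix $x$ and $\varepsilon\in(0,1/2)$. On the event $|\hat f/f_h-1|\le\varepsilon$ we have $|R|\le2\varepsilon|Z|/f_h$. On its complement, use the bound $|R|^2\le CH^{-2}\sum_i(1+|y_i|^2)$.

One observation contributes at most $C/(nH)$ to $\hat f$. So for large $n$ and each $i$, the complement forces the sum without observation $i$ to deviate from its mean by at least $\varepsilon f_h/2$. That event is independent of $y_i$, and by Bernstein's inequality it has probability at most $2e^{-c\varepsilon^2nH}$. Uniformly in $x$,

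$$E|R|^2\le\frac{C\varepsilon^2}{nH}+CnH^{-2}e^{-c\varepsilon^2nH}.$$

Since $nH/\log n\to\infty$ and $\varepsilon$ is arbitrary, $E\int|R|^2M\,dx=o(1/(nH))$. The triangle inequality in $L^2$ and (A.1) complete the proof. ∎

### A.2 A factorization of $Q-P$

**Lemma A.1.** *Under Assumptions 2.1 and 3.1, there are a probability law $S$ with a density and a finite signed measure $m$ with $\hat m(0)>0$ such that:*

*(a) $Q-P=(S-\delta_0)*m$;*

*(b) $P\le CS$;*

*(c) near the origin, $|\hat Q-\hat P|\asymp|1-\hat S|\asymp|1-\hat Q|$ and $\operatorname{Re}(1-\hat S)\asymp\operatorname{Re}(1-\hat Q)$.*

*Proof.* Put $\Sigma_R=\int_{|u|\le R}uu'\,(Q-P)(du)$. The sets $\{\theta:\theta'\Sigma_R\theta>0\}$ are open and increase with $R\ge\sigma$. By Assumption 3.1 they cover the unit sphere. By compactness, we may fix $R\ge2\sigma$ with $\Sigma_R$ positive definite.

Let $\Lambda_0$ and $\Lambda_1$ be the restrictions of $Q-P$ to $\{|u|\le R\}$ and $\{|u|>R\}$. On the second set $\Lambda_1\ge3P$, so $\Lambda_1$ is nonnegative. Let $\beta$ be its mass, so that $\Lambda_0$ has mass $-\beta$. Put $b_R=\int u\,\Lambda_0(du)$.

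For small $a>0$, the number $\alpha=1-a\beta$ is positive and the matrix $a\Sigma_R/\alpha-a^2b_Rb_R'/\alpha^2$ is positive definite. Let $\gamma$ be the normal law with this covariance and with mean $ab_R/\alpha$. Define

$$S=a\Lambda_1+\alpha\gamma,\qquad\Theta=a(Q-P)-(S-\delta_0)=a\Lambda_0+\delta_0-\alpha\gamma.$$

Then $S$ is a probability law with a density. Part (b) holds outside the ball because $\Lambda_1\ge3P$ there. It holds inside because $P$ has a bounded density.

By construction, the moments of $\Theta$ of orders zero, one and two vanish, and $\int|u|^3|\Theta|(du)<\infty$. The third derivatives of the density of $\gamma^{*j}$ have $L^1$ norms $O(j^{-3/2})$. Taylor's formula therefore gives $\|\Theta*\gamma^{*j}\|\le C(1+j)^{-3/2}$. Expanding $S^{*l}$ binomially,

$$\sum_{l\ge0}\|\Theta*S^{*l}\|\le C\sum_{j\ge0}(1+j)^{-3/2}\sum_{l\ge j}\binom lj\alpha^j(1-\alpha)^{l-j}=\frac C\alpha\sum_{j\ge0}(1+j)^{-3/2}<\infty.$$

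Thus $F=\sum_l\Theta*S^{*l}$ is a finite signed measure of mass zero, and $(\delta_0-S)*F=\Theta$. Part (a) follows with $m=(\delta_0-F)/a$, and $\hat m(0)=1/a$.

The first comparison in (c) follows from (a) and the continuity of $\hat m$. For the others, note that $1-\hat P=O(|\xi|^2)$ and $\hat\Theta=O(|\xi|^3)$. Hence

$$1-\hat S=a(\hat P-\hat Q)+\hat\Theta=a(1-\hat Q)+O(|\xi|^2).$$

Both $S$ and $Q$ have densities, so $\operatorname{Re}(1-\hat S)$ and $\operatorname{Re}(1-\hat Q)$ are at least $c|\xi|^2$ near the origin. The error term is therefore bounded by a multiple of either one, which proves (c). ∎

Below, $G=\sum_{j\ge0}S^j$ is the Green operator of $S$. Two smoothing devices are also needed.

First, given a positive probability density $\chi$ and a finite signed measure $\Lambda\ne0$, put

$$\omega[\chi,\Lambda]=\chi*\sum_{j\ge0}2^{-j-1}\big(|\Lambda|/\|\Lambda\|\big)^{*j}.$$

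This is a positive probability density $\omega$. Shifting the index of summation shows that

$$\omega*|\Lambda|\le2\|\Lambda\|\,\omega. \tag{A.2}$$

Second, for each $\delta>0$ there is a positive, even Schwartz probability density $\psi_\delta$ whose Fourier transform vanishes outside $\{|\xi|\le\delta\}$. To construct one, take a nonzero real even Schwartz function with transform supported in $\{|\xi|\le\delta/2\}$. Square it, convolve with the standard normal density, and normalize.

### A.3 Proof of Theorem 3.1

A random walk on $\mathbb R^p$ whose step law $S$ has a density is transient if and only if $\operatorname{Re}\{1/(1-\hat S)\}$ is integrable near the origin (Port & Stone 1969). By Lemma A.1(c), $S$ is transient if and only if $Q$ is. It is clear that (iii) implies (i).

*(i) implies (ii).* Write $D(t)$ for the design effect of a dominating design at $g\equiv t$. It is continuous because $P$ and $Q$ have densities. It is at most one everywhere and less than one somewhere.

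Put $\ell(y)=\int\log s_x(y)\,\mu(dx)$. Jensen's inequality in (2.3) gives $\log D\ge P\ell-Q\ell$. By Lemma A.1(a), the bounded function $z=T_m\ell$ satisfies

$$Sz-z\ge-\log D\ge0.$$

Telescoping gives $G(-\log D)\le2\sup|z|$. Since $-\log D\ge c$ on some ball, the walk started at its center makes a finite expected number of visits to that ball. So $S$ is transient.

*(ii) implies (iii).* By transience and the strong Markov property, $G\mathbf 1_B$ is bounded. Let $z_0$ be a positive multiple of it with $z_0\le1$, and put $z=z_0-z_0^2/4$. Define

$$\Gamma z(t)=\int\{z(t+u)-z(t)\}^2S(du).$$

Then $\Gamma z\le\Gamma z_0$, and

$$z-Sz=(1-z_0/2)(z_0-Sz_0)+\tfrac14\Gamma z_0\ge c\mathbf 1_B+\tfrac14\Gamma z.$$

Choose $\delta$ so that $\hat m\neq0$ on $\{|\xi|\le\delta\}$. By Wiener's lemma there is an integrable function $m_1$ with $\hat m_1\hat m=1$ on that ball. Taking its real part, we may assume that $m_1$ is real. Put $\omega=\omega[\psi_\delta,m_1]$ and $v=T_{\omega*m_1}z$, which is bounded.

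The transform of $\omega$ vanishes outside the ball, so $m*m_1*\omega=\omega$. Since $\omega>0$,

$$(Q-P)v=-T_\omega(z-Sz)<-\tfrac14T_\omega\Gamma z.$$

The Cauchy–Schwarz inequality and (A.2) give $\Gamma v\le2\|m_1\|^2T_\omega\Gamma z$. Hence $(Q-P)v<-c\,\Gamma v$ everywhere.

Let $w=1+\varepsilon v$ and $s=1/w$, with $\varepsilon$ so small that $1/2\le w\le2$. For independent copies $w_1,w_2$ of $w(t+u)$ with $u\sim P$, Lemma A.1(b) gives

$$Ps(t)\,Pw(t)-1=\tfrac12E\frac{(w_1-w_2)^2}{w_1w_2}\le C\varepsilon^2\,\Gamma v(t).$$

Therefore

$$D=Ps\cdot Pw+\varepsilon\,Ps\cdot(Q-P)v<1+(C\varepsilon^2-c\varepsilon)\Gamma v.$$

For small $\varepsilon$, this gives $D(t)<1$ for all $t$. ∎

### A.4 Proof of Theorem 4.1

Again (iii) implies (i). Since $Q$ has a density, $\hat Q(\xi)\ne1$ for $\xi\ne0$. So (4.3) depends only on the behavior of $\hat Q$ near the origin.

#### A.4.1 Existence: (ii) implies (iii)

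By Lemma A.1(c), there is $\delta>0$ with

$$J=\int_{|\xi|\le\delta}|\hat P-\hat Q|^{-2}d\xi<\infty.$$

Write $\psi=\psi_\delta$. Let $\mathcal V$ be the set of functions on $\mathbb R^p$ with $|v|\le1/4$ and Lipschitz constant at most $\|\nabla\psi\|_1/4$. This set is convex, and it is compact under locally uniform convergence.

I first find a good $v$ for each finitely supported probability measure $\rho$. Put

$$L=\sup(\psi*\rho),\qquad e=\psi*\rho*(P-Q),\qquad v_\rho=\frac{\psi*e}{4L}.$$

Both $\psi*\rho*P$ and $\psi*\rho*Q$ take values in $[0,L]$. Hence $|e|\le L$ and $v_\rho\in\mathcal V$. Using the symmetry of $\psi$ and the bound $(\psi*e)^2\le\psi*e^2$,

$$\int(Q-P)v_\rho\,d\rho=-\frac{\|e\|_2^2}{4L},\qquad\int P(v_\rho^2)\,d\rho\le\frac1{16L^2}\int e^2\,(\psi*\rho*P)\le\frac{\|e\|_2^2}{16L}.$$

Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$L\le C\int|\hat\psi\hat\rho|\le CJ^{1/2}\Big(\int|\hat\psi\hat\rho|^2|\hat P-\hat Q|^2\Big)^{1/2}\le CJ^{1/2}\|e\|_2.$$

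Also $L\ge(\psi*\rho)(0)=\int\psi\,d\rho$. So there is $c_0>0$, independent of $\rho$, such that

$$\int\{(Q-P)v_\rho+2P(v_\rho^2)\}\,d\rho\le-\frac{\|e\|_2^2}{8L}\le-c_0L\le-c_0\int\psi\,d\rho. \tag{A.3}$$

Now put $\Phi(v,\rho)=\int\{(Q-P)v+2P(v^2)+c_0\psi\}\,d\rho$. This is affine in $\rho$ and convex in $v$. It is continuous in $v$ by dominated convergence. Fan's (1953) minimax theorem states that $\min_v\sup_\rho\Phi=\sup_\rho\min_v\Phi$ when $\Phi$ is convex and lower semicontinuous in $v$ on a compact convex set and concave in $\rho$. By (A.3), this common value is at most zero.

Taking point masses for $\rho$, we obtain a single $v\in\mathcal V$ with

$$(Q-P)v+2P(v^2)\le-c_0\psi<0\quad\text{on }\mathbb R^p.$$

The function $s=1/(1+v)$ is Lipschitz and lies in $[4/5,4/3]$. Since $s<2$, (4.2) gives (iii).

#### A.4.2 Necessity: (i) implies (ii)

The first lemma turns domination into a pointwise inequality.

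**Lemma A.2.** *Suppose $\pi\propto\pi_0s$ dominates $\pi_0$ on $\mathcal G$. After multiplying $s$ by a positive constant, the functions*

$$v_x=\frac1{s_x}-1,\qquad\bar v=\int v_x\,\mu(dx),\qquad U=\int v_x^2\,\mu(dx)$$

*satisfy $(Q-P)\bar v+cPU\le0$ on $\mathbb R^p$, and $U$ is not almost everywhere zero.*

*Proof.* Put $A_1(t)=\int Ps_x(t)\,\mu(dx)$ and $A_2(t)=\int Q(1/s_x)(t)\,\mu(dx)$. Take finitely many points $t_j$ and weights $\alpha_j>0$ that sum to one. Let $\vartheta$ be a step function of period one that equals $t_j$ on an interval of length $\alpha_j$. Put $g_l(x)=\vartheta(lx^c_1)$.

Each $g_l$ agrees with a member of $\mathcal G$ outside a set of arbitrarily small measure. The integrands in (2.3) are bounded, so that expression is at most one at $g_l$. Let $l\to\infty$. The Riemann–Lebesgue lemma for periodic functions gives

$$\sum_j\alpha_jA_1(t_j)\,\sum_j\alpha_jA_2(t_j)\le1.$$

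The convex hull of the points $(A_1(t),A_2(t))$ is thus disjoint from the open convex set $O=\{(a_1,a_2):a_1>0,\ a_1a_2>1\}$. By separation, there is $(\beta_1,\beta_2)\ne0$ such that

$$\beta_1A_1(t)+\beta_2A_2(t)\le\inf_O(\beta_1a_1+\beta_2a_2)\quad\text{for all }t.$$

The infimum must be finite, so $\beta_1,\beta_2\ge0$ and it equals $2\sqrt{\beta_1\beta_2}$. The left side is positive, so $\beta_1\beta_2>0$. Multiplying $s$ by $\sqrt{\beta_1/\beta_2}$ gives $A_1+A_2\le2$.

Now integrate (4.1) over $x$ and use $\inf s>0$. This gives the stated inequality. If $U=0$ almost everywhere, then $s=1$ almost everywhere. Since $u$ has a density, this would give $D\equiv1$, contrary to domination. ∎

The second lemma adapts the Green testing argument of Kalton and Verbitsky (1999) and Grigor'yan, Sun and Verbitsky (2020) to a walk that need not be symmetric.

**Lemma A.3.** *Let $z$ be bounded and measurable, and let $W$ be continuous and strictly positive. Suppose that*

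$$z-Sz\ge cW,\qquad z^2\le CW. \tag{A.4}$$

*Then $z\ge cW$, and $|1-\hat S|^{-2}$ is integrable near the origin.*

*Proof.* Telescoping gives $z-S^lz\ge c\sum_{j<l}S^jW$. The left side is bounded, so $S^lW\to0$ pointwise. Then $(S^lz)^2\le S^l(z^2)\le CS^lW\to0$. Letting $l\to\infty$ yields

$$z\ge c\,GW\ge cW,\qquad G(z^2)\le Cz. \tag{A.5}$$

Let $X_j$ be the walk with step law $S$, started at zero. The adjoint of $G$ is $G^*\varphi(t)=E\sum_j\varphi(t-X_j)$. Take a bounded, compactly supported $\varphi\ge0$, and put $\eta=G^*\varphi$. Jensen's inequality and the Markov property give

$$\eta(t)^2\le E\Big(\sum_j\varphi(t-X_j)\Big)^2\le2E\sum_j\varphi(t-X_j)\sum_{l\ge j}\varphi(t-X_l)=2G^*(\varphi\eta)(t).$$

By Tonelli's theorem and (A.5),

$$\int z^2\eta^2\le2\int\varphi\eta\,G(z^2)\le C\int\varphi\eta z. \tag{A.6}$$

The last integral is finite. Indeed, $\varphi z$ is bounded by a multiple of $W$, and $\int\eta W=\int\varphi\,GW<\infty$. The Cauchy–Schwarz inequality in (A.6) now gives $\|z\eta\|_2\le C\|\varphi\|_2$, with $C$ independent of $\varphi$.

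By (A.5), $z$ is bounded away from zero on $B$. Hence

$$\int\varphi\,G\mathbf 1_B=\int_B\eta\le C\|\varphi\|_2.$$

This holds for all such $\varphi$, so $\zeta=G\mathbf 1_B$ belongs to $L^2$. Taking Fourier transforms in $\zeta-S\zeta=\mathbf 1_B$ gives $|1-\hat S|\,|\hat\zeta|=|\widehat{\mathbf 1_B}|$ almost everywhere. The right side is bounded away from zero near the origin, and $\hat\zeta\in L^2$. The claim follows. ∎

To finish the proof of the theorem, take $\bar v$ and $U$ from Lemma A.2. Let $\chi$ be the density proportional to $e^{-|y|}$, and put

$$\omega=\omega[\chi,m],\qquad z=T_{\omega*m}\bar v,\qquad W=T_\omega U. \tag{A.7}$$

The function $z$ is bounded, and $W$ is continuous and strictly positive.

Since $e^{-|y-u|}\ge e^{-|y|}e^{-|u|}$, we have $\chi*P\ge c\chi$, and hence $\omega*P\ge c\,\omega$. Lemmas A.1(a) and A.2 give

$$z-Sz=-T_\omega(Q-P)\bar v\ge c\,T_{\omega*P}U\ge cW.$$

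The Cauchy–Schwarz inequality, the bound $\bar v^2\le U$, and (A.2) give

$$z^2\le\|m\|\,T_{\omega*|m|}(\bar v^2)\le2\|m\|^2W.$$

So (A.4) holds. Lemma A.3 and Lemma A.1(c) yield (4.3). ∎

### A.5 Proof of Corollary 4.1

All estimates below are for $\xi$ near the origin.

(a) We have $|1-\hat Q|\ge c|\xi|^2$, and $|\xi|^{-4}$ is locally integrable when $p\ge5$. The design in Theorem 4.1(iii) has $V<V_0$ at every $g$, so it dominates every exogenous design.

(b) The law $Q$ has a density, finite variance and mean $b/\sigma^2$. So $\operatorname{Re}(1-\hat Q)\asymp|\xi|^2$ and $\operatorname{Im}\hat Q=b'\xi/\sigma^2+O(|\xi|^2)$. Hence

$$|1-\hat Q|\asymp|b'\xi|+|\xi|^2.$$

If $b=0$, (4.3) holds exactly when $p>4$. If $b\ne0$ and $p=1$, the integral diverges. If $b\ne0$ and $p\ge2$, integrating in the direction of $b$ leaves a function comparable to $|\xi_\perp|^{-2}$ on $\mathbb R^{p-1}$. This is locally integrable exactly when $p\ge4$.

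(c) Put $\alpha=\nu-2$. The law $Q$ is spherical, with density comparable to $|u|^2(1+|u|)^{-p-\nu}$. Splitting the integral at $|u|=1$ and rescaling,

$$1-\hat Q(\xi)\asymp|\xi|^2+|\xi|^\alpha\int_{|w|>|\xi|}\frac{1-\cos w_1}{|w|^{p+\alpha}}\,dw\asymp\begin{cases}|\xi|^\alpha,&\alpha<2,\\|\xi|^2\log(1/|\xi|),&\alpha=2,\\|\xi|^2,&\alpha>2.\end{cases}$$

In these three cases, (4.3) holds exactly when $p>2\alpha$, $p\ge4$ and $p\ge5$, respectively. This is the stated list.

(d) The inequality $|1-e^{i\theta}|\le2|\theta|^{1/2}$ gives $|1-\hat Q(\xi)|\le2\sigma^{-2}E|u|^{5/2}\,|\xi|^{1/2}$. So the integral in (4.3) diverges. ∎

### A.6 Proof of Theorem 4.2

Suppose that $\pi$ dominates $\pi_0$, and define $z$ and $W$ by (A.7). As shown in Section A.4.2, $z$ is bounded, $z\ge cW>0$, and $z-Sz\ge cW$.

Since $v_x(y)$ takes finitely many values, $|v_x|\le Cv_x^2$. Hence $|\bar v|\le CU$, and (A.2) gives $z\le CW$. Therefore $Sz\le(1-\varepsilon)z$ for some $\varepsilon\in(0,1)$.

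Choose $R$ with $S\{|u|\le R\}\ge1-\varepsilon/2$. The walk satisfies $|X_l|\le lR$ with probability at least $(1-\varepsilon/2)^l$. Thus

$$(1-\varepsilon/2)^l\int_Bz\le\int_{|t|\le lR+1}S^lz(t)\,dt\le C(lR+1)^p(1-\varepsilon)^l.$$

Since $\int_Bz>0$, this is impossible for large $l$. ∎
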